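# Sharp Bounds on the Gain from the Oldest Period in Forecasting Stationary Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $T$ periods of panel data, the optimal shrinkage forecast of Kwon (2020) uses only a unit's last $T-1$ observations as predictors. I determine how much can be gained from the oldest one, whose covariance with the target is generally not identified. Suppose the effects have stationary second moments that do not depend on the known noise variances. I find the smallest mean squared error that any forecast can guarantee given the identified second moments. For fixed $T$ and under boundedness conditions, it is attained up to $O(1/J)$ with $J$ units. If the variances within a unit differ by at most a factor $\kappa$, the supremum of the ratio of Kwon's oracle risk to this risk is $(1+o(1))T^2/(4\arctan\kappa^{-1/2})^2$ as $T\to\infty$. With equal cell sizes this is asymptotic to $T^2/\pi^2$, and the examples satisfy Kwon's own assumptions. If the effects may depend on the cell sizes, the ratio is unbounded for every $T\ge2$.

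## 1 Introduction

Estimates of teacher, firm and neighborhood effects are often used to make decisions about the next period. In a linear panel model with unit-by-period effects $\theta_{jt}$, least squares provides noisy estimates $y_{j1},\dots,y_{jT}$, with variances determined by the cell sizes. The decision maker needs a forecast of $\theta_{j,T+1}$.

Kwon (2020, Section 4.6) tunes a shrinkage rule to predict period $T$ from periods $1,\dots,T-1$, and then applies it to periods $2,\dots,T$. Under stationarity, the result is asymptotically the best rule of this form. The rule leaves out $y_{j1}$, and there is a good reason to do so: the proper weight on $y_{j1}$ depends on the lag-$T$ autocovariance, and no two observations are $T$ periods apart.

I ask how far this optimality result can be improved. In the main model, the second moments of the effects are stationary and do not depend on the noise variances. There are three findings.

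1. The best risk that can be guaranteed has a closed form and is attained by a feasible forecast (Theorem 4.1).
2. It is strictly below Kwon's oracle risk if, for example, cell sizes are nondegenerate and i.i.d. over time and the first autocovariance is nonzero (Theorem 4.2). The improvement holds at every possible value of the missing autocovariance.
3. If variances within a unit differ by at most a factor $\kappa$, the largest possible improvement is by a factor asymptotic to $T^2/(4\arctan\kappa^{-1/2})^2$ (Theorems 4.3 and 4.4). This is the main result.

One might expect one observation out of $T$ to matter less as $T$ grows. In the extreme case it matters quadratically more. Already with six periods and unit noise variances, there are stationary effects for which Kwon's oracle has risk above $17.5$, while a risk of $2.5$ can be guaranteed.

Theorem 4.5 treats finitely many cell sizes that may be related to the effects. A feasible forecast is then asymptotically never worse than Kwon's oracle, and the possible gain has no bound.

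## 2 Normal means model

Fix $T\ge2$. The triples $(\theta_j,m_j,y_j)\in\mathbb R^{T+1}\times(0,\infty)^T\times\mathbb R^T$ are i.i.d. over $j=1,\dots,J$, and $(y_j,m_j)$ is observed. I drop $j$ for a generic unit and write $v_{s:t}=(v_s,\dots,v_t)'$. Throughout,
$$E[y\mid\theta,m]=\theta_{1:T},\qquad \operatorname{Var}(y\mid\theta,m)=M:=\operatorname{diag}(m).$$
Normality is used only for lower bounds and examples.

**Assumption 2.1** (Boundedness). *For a known $K\ge1$, $K^{-1}\le m_t\le K$ for all $t$, and $E\|y\|^4\le K^2$.*

**Assumption 2.2** (Stationarity). *There are constants $\gamma_0,\dots,\gamma_T$ with $E[\theta_s\theta_t\mid m]=\gamma_{|s-t|}$ for $s,t\le T+1$.*

When all cell sizes are equal, Assumption 2.2 follows from Kwon's stationarity condition (his Assumption D.1). In general it restricts the dependence between $\theta$ and $m$, which his condition does not, but it does not require $m$ to be stationary. It is maintained until Section 4.4.

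The $T\times T$ Toeplitz matrix $\Gamma=(\gamma_{|s-t|})=E[yy'-M]$ is identified. Let $\Gamma(x)$ be its $(T+1)\times(T+1)$ Toeplitz extension with corner entry $x$. Then $\gamma_T$ belongs to the interval
$$\mathcal X=\{x:\Gamma(x)\text{ is positive semidefinite}\}=[x_-,x_+].$$

I use Carathéodory's theorem (Grenander and Szegő, 1958, Section 4.1): a singular positive semidefinite $T\times T$ Toeplitz matrix is the moment matrix of a unique positive measure on the unit circle with at most $T-1$ atoms. Following Pisarenko (1973), apply it to $\Gamma-\sigma I_T$, where $\sigma$ is the smallest eigenvalue of $\Gamma$. This gives
$$\gamma_k=\sigma1\{k=0\}+\int z^k\,d\mu(z),\qquad 0\le k<T. \tag{1}$$
By uniqueness, $\mu$ is invariant under conjugation. Hence $x^\circ:=\int z^T d\mu$ is real and belongs to $\mathcal X$.

For $x\in\mathcal X$, let $P_x$ be the model in which $m$ has its given distribution, $\theta\sim N(0,\Gamma(x))$ independently of $m$, and the noise is normal. All the $P_x$ generate the same distribution of the data.

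### 2.1 Risk criteria

A forecast $f=(f_1,\dots,f_J)$ is any function of the data. Its risk is
$$R(f)=\frac1J\sum_{j=1}^JE(f_j-\theta_{j,T+1})^2,$$
where the expectation also averages over the effects.

Given $m$, let $R^S(m)$ be the least mean squared error of a linear function of $y_{2:T}$. Let $R^L(m,x)$ be the corresponding quantity for $y_{1:T}$ when $\gamma_T=x$. Define
$$R^S=ER^S(m),\qquad R^L(x)=ER^L(m,x),\qquad R^*=\max_{x\in\mathcal X}R^L(x).$$
I call these the short oracle risk, the long oracle risk and the guaranteed risk.

Kwon's forecasts have the form $\Lambda_{T,-T}'(\Lambda_{-T}+\operatorname{diag}(m_{2:T}))^{-1}y_{2:T}$. Here $\Lambda$ is positive semidefinite, $\Lambda_{-T}$ is its leading block of order $T-1$, and $\Lambda_{T,-T}$ is the adjacent column. The choice $\Lambda=\Gamma$ attains $R^S$.

Let $\Lambda$ range over a fixed bounded set containing $\Gamma$. The loss is continuous in $\Lambda$ with an integrable envelope, so the uniform law of large numbers shows that the expected minimal loss converges to $R^S$. Thus $R^S$ is the limiting risk of the oracle in Kwon's forecasting theorem (his Theorem 4.5), and no method of tuning $\Lambda$ over this set does better asymptotically.

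## 3 Previous work

Kwon (2020) extends the unbiased risk approach of Xie et al. (2012) to vector effects and to forecasting. The 2025 revision notes that the drift estimator of Chetty et al. (2014) is a special case under equal class sizes. Liu et al. (2020) establish forecast optimality in a parametric dynamic panel model.

Predicting under a least favorable spectrum is a classical idea; see Franke (1985) and Kassam and Poor (1985). Christensen et al. (2020) develop minimax forecasts for partially identified discrete choice panels. The saddle point behind Theorem 4.1 is an instance of the same principle. Without noise, the least favorable extension is the maximum entropy one, and the oldest observation has no guaranteed value. The gains studied here arise from the noise.

The constant in the main result has two ancestors. The inequality of Fejér (1916) gives the largest first autocorrelation of a moving average (Davies et al., 1974). The number $4\arctan\kappa^{-1/2}$ comes from the weighted Wirtinger inequality of Piccinini and Spagnolo (1972); see also Ricciardi (2005). Lemma B.1 adds a drift to the Dirichlet form of their inequality, and Lemma B.2 deduces a weighted Fejér inequality.

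I also use three known devices. The first is the representation of a regularized inverse as an average of projections (Ben-Tal and Teboulle, 1990; Mutný et al., 2020). The others are sinusoidal interpolation along edges (von Below, 1985) and a sign-change argument for zeros on the circle (cf. Lakatos and Losonczi, 2004). I am not aware of an earlier version of Theorem 4.2 or of the sharp prediction bound in Theorems 4.3 and 4.4.

## 4 Forecasting with the oldest period

Let $G$ be the leading block of $\Gamma$ of order $T-1$. Put $g=(\gamma_{T-1},\dots,\gamma_1)'$, $h=(\gamma_1,\dots,\gamma_{T-1})'$ and $\Sigma=G+\operatorname{diag}(m_{2:T})$, and define
$$c(m)=h'\Sigma^{-1}g,\qquad w(m)=(\gamma_0+m_1-h'\Sigma^{-1}h)^{-1}.$$
Given $m$, the residual $y_1-h'\Sigma^{-1}y_{2:T}$ is orthogonal to $y_{2:T}$. Its second moment is $1/w$, and its cross moment with $\theta_{T+1}$ is $\gamma_T-c$. When $\gamma_T=x$, the best linear forecast and its risk are therefore
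$$f_x=g'\Sigma^{-1}y_{2:T}+w(x-c)(y_1-h'\Sigma^{-1}y_{2:T}),\qquad R^L(m,x)=R^S(m)-w(x-c)^2. \tag{2}$$

Let $\bar w=Ew$ and $\bar c=E[wc]/\bar w$. Then $R^L$ is maximized over $\mathcal X$ at the point $x^*$ nearest to $\bar c$, and
$$R^*=R^S-E[w(c-\bar c)^2]-\bar w\,\operatorname{dist}(\bar c,\mathcal X)^2. \tag{3}$$

By (2), omitting $y_1$ amounts to guessing that $\gamma_T=c(m)$. Equation (3) measures two defects of this guess. It varies across units although $\gamma_T$ does not, and its average may be an impossible value.

### 4.1 A feasible forecast

Split the units into two fixed groups of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$. For each group $H$, proceed as follows.

1. Average $y_jy_j'-M_j$ over the other group. Let $\hat\Gamma$ be the Frobenius projection of this average on $\mathcal G$, the set of positive semidefinite Toeplitz matrices with diagonal at most $K$.
2. Compute $\hat w_j$ and $\hat c_j$ from $\hat\Gamma$ and $m_j$, and put $\hat c=\sum_H\hat w_j\hat c_j/\sum_H\hat w_j$.
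3. Let $\hat x$ be the point of $\mathcal X(\hat\Gamma)$ nearest to $\hat c$, and apply (2) with $(\hat\Gamma,\hat x)$ to the units in $H$.

Call the resulting forecast $\hat f$.

**Theorem 4.1** (Guaranteed risk). *Suppose Assumptions 2.1 and 2.2 hold and $J\ge2$.*

*(i) Whatever the value of $\gamma_T$, $R(\hat f)\le R^*+C/J$, where $C$ depends only on $T$ and $K$.*

*(ii) Under $P_{x^*}$, every forecast has risk at least $R^*$.*

*(iii) For every forecast there is $x\in\{x_-,x_+\}$ such that its risk under $P_x$ is at least $R^L(x)+\bar w(x_+-x_-)^2/4$.*

*Proof.* Part (i) is proved in Appendix A. Under $P_x$, the conditional mean of $\theta_{j,T+1}$ given all the data is $f_x(y_j,m_j)$. Hence
$$R(f)=R^L(x)+\frac1J\sum_jE\{f_j-f_x(y_j,m_j)\}^2,$$
which gives (ii). The distribution of the data does not depend on $x$, and $E(f_{x_+}-f_{x_-})^2=\bar w(x_+-x_-)^2$. The triangle inequality in $L_2$ gives (iii). □

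*Remark 4.1.* We have $x_-<x_+$ whenever $\Gamma$ is nonsingular, so the long oracle is then out of reach. The guarantee concerns all distributions with the given $\Gamma$ and law of $m$. Nonlinear forecasts may do better at particular non-normal distributions.

### 4.2 Unequal cell sizes

**Theorem 4.2** (Strict improvement). *Suppose Assumptions 2.1 and 2.2 hold, $\gamma_1\ne0$, and the support of $m_{2:T}$ contains a product of $T-1$ two-point sets. Then $R^*<R^S$.*

*Proof.* Otherwise (3) and continuity give $c=\bar c$ on the support. The function $(c-\bar c)\det\Sigma$ is affine in each $m_t$ and vanishes on a product of two-point sets, so it vanishes identically. Letting all $m_t\to\infty$ shows that $\bar c=0$. Thus $c\equiv0$ on $(0,\infty)^{T-1}$.

Join $s,t\in\{1,\dots,T+1\}$ when $0<|s-t|<T$ and $\gamma_{|s-t|}\neq0$. This graph is connected because $\gamma_1\ne0$. Let $P$ be the nonempty list of interior vertices of a shortest path from $1$ to $T+1$. Letting $m_t\to\infty$ for $t\notin P$ gives $h_P'\Sigma_{PP}^{-1}g_P=0$.

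Because the path is shortest, only the first entry of $h_P$ and the last entry of $g_P$ are nonzero. For the same reason, $\Sigma_{PP}$ is tridiagonal with nonzero entries next to the diagonal. The corner entry of its inverse is, up to sign, the product of the superdiagonal entries divided by $\det\Sigma_{PP}$. This is nonzero, a contradiction. □

### 4.3 The largest possible gain

For $\kappa\ge1$, write
$$\beta=4\arctan\kappa^{-1/2}.$$
Then $\beta=\pi$ at $\kappa=1$, and $\kappa\beta^2\le16$.

**Theorem 4.3** (Limit on the gain). *Suppose Assumptions 2.1 and 2.2 hold and $\max_tm_t\le\kappa\min_tm_t$ almost surely.*

*(i) With $\underline m=E\min_tm_t$,*
$$R^*+\underline m\ \ge\ \sin^2\!\Big(\frac{\beta}{T+1}\Big)\,(R^S+\underline m). \tag{4}$$

*(ii) $R^S\le\{\kappa+2\csc^2(\beta/(T+1))\}R^*$. If $T\ge16$ and $L=\lfloor\sqrt T\rfloor$, then also*
$$R^S\le\Big\{\kappa+\Big(1+\frac4L\Big)\csc^2\!\Big(\frac\beta{T+L}\Big)\Big\}R^*.$$

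With equal cell sizes, the two sums in (4) are mean squared errors for $y_{T+1}$, which is what an out-of-sample comparison measures.

**Theorem 4.4** (Extremal examples). *If $\kappa=1$, let $N=T+1$. If $\kappa>1$, assume $T\ge3$ and let $N=4\lfloor(T+1)/4\rfloor$. There are a nonrandom $m\in\{1,\kappa\}^T$ with $\min_tm_t=1$ and a positive semidefinite Toeplitz matrix $\Gamma^\circ$ such that, for $\Gamma=\tau\Gamma^\circ$,*
$$\liminf_{\tau\to\infty}\frac{R^S+1}{R^*+1}\ge\csc^2(\beta/N).$$
*In particular, the constant in (4) is best possible if $\kappa=1$ or $4$ divides $T+1$.*

*In the example for $\kappa=1$, $R^S\to\frac{T+1}2\csc^2\frac\pi{T+1}-1$, while the forecast*
$$-\sum_{k=1}^T\cos\Big(\frac{k\pi}{T+1}\Big)\,y_{T+1-k}$$
*has risk $(T-1)/2$ for every $\tau$.*

Let $F(T,\kappa)$ be the supremum of $R^S/R^*$ over the models of Theorem 4.3, with $\Gamma\ne0$ and $K$ arbitrary.

**Corollary 4.1.** *As $T\to\infty$, uniformly in $\kappa\ge1$,*
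$$F(T,\kappa)=\big(1+O(T^{-1/2})\big)\frac{T^2}{(4\arctan\kappa^{-1/2})^2}.$$

*Proof.* The upper bound follows from Theorem 4.3(ii) and $\kappa\le16/\beta^2$. For the lower bound, $R^S/R^*\ge(R^S+1)/(R^*+1)$ and $\csc^2(\beta/N)\ge(T-2)^2/\beta^2$. □

*Remark 4.2.* The effects in Theorem 4.4 can be taken to be sums of sinusoids with independent uniform phases, which are bounded and strictly stationary. With normal noise and $\kappa=1$, they satisfy Kwon's assumptions. The matrices $\Gamma^\circ$ are singular, but $R^S$ and $R^*$ are continuous in $\Gamma$ by (3) and Lemma A.1. Nearby nonsingular matrices therefore give nearly the same gain.

*Remark 4.3.* Large factors require a strong signal. If all variances are at least $m_0$, inequality (9) below gives $R^S/R^*\le\kappa+\gamma_0/m_0$. Moderate gains arise in ordinary cases. For $T=2$, unit noise variances, $\gamma_0=1$ and $\gamma_1=0.95$, we have $\mathcal X=[0.805,1]$, $R^S\approx0.549$ and $R^*\approx0.468$.

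### 4.4 Effects that depend on the cell sizes

I now replace Assumption 2.2 by a condition that follows from Kwon's Assumption D.1 whenever $m$ has known finite support.

**Assumption 4.1** (Joint stationarity). *The support $\mathcal M$ of $m$ is finite and known, and for every $u$,*
$$E[\theta_{1:T}\theta_{1:T}'1\{m_{1:T-1}=u\}]=E[\theta_{2:T+1}\theta_{2:T+1}'1\{m_{2:T}=u\}].$$

For $v\in\mathcal M$, put $\pi_v=P(m=v)$ and $S_v=E[\theta\theta'1\{m=v\}]$. Let $\mathcal C$ be the cone of arrays $(S_v)$ of positive semidefinite matrices obeying the linear restrictions in Assumption 4.1. Let $B(S)$ be the array of leading $T\times T$ blocks, which is identified, and set $\mathcal I=\{\tilde S\in\mathcal C:B(\tilde S)=B(S)\}$.

The forecast $a_m'y$ has risk
$$\rho(a,S,\pi)=\sum_v\big\{(a_v',-1)S_v(a_v',-1)'+\pi_va_v'\operatorname{diag}(v)a_v\big\}.$$
Define $R^{**}=\min_a\max_{\tilde S\in\mathcal I}\rho(a,\tilde S,\pi)$. Here $R^S$ denotes the least risk of a forecast $b(m_{2:T})'y_{2:T}$ with $b$ an arbitrary function. This class contains Kwon's.

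**Theorem 4.5** (Dependence). *Suppose Assumptions 2.1 and 4.1 hold.*

*(i) There is a feasible forecast $\tilde f$ with $\limsup_{J\to\infty}R(\tilde f)\le R^{**}\le R^S$.*

*(ii) Under some model satisfying Assumption 4.1 with the same $\pi$ and $B(S)$, every forecast has risk at least $R^{**}$.*

*(iii) For every $T\ge2$ and $\kappa>1$, with $K$ allowed to vary, $R^S/R^{**}$ is unbounded over models in which $(\theta_t,m_t)$ is strictly stationary and $m_t\in\{1,\kappa\}$.*

Thus Assumption 2.2 cannot be replaced by joint stationarity in Theorem 4.3.

### More questions

For $\kappa>1$, the extremal variance profile is not stationary: it is precise at both ends and noisy in the middle. If the cell sizes must also be stationary, the supremum under Assumption 2.2 lies between $F(T,1)$ and $F(T,\kappa)$. For fixed $\kappa$ its order is therefore $T^2$, but I have not determined its constant.

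## Appendix A  Proof of Theorem 4.1(i)

**Lemma A.1.** *The endpoints $x_\pm$ are Lipschitz functions of the positive semidefinite Toeplitz matrix $\Gamma$, with a constant depending only on $T$. They coincide exactly when $\Gamma$ is singular.*

*Proof.* Suppose $\Gamma$ is positive definite. The Schur complement of the middle block of $\Gamma(x)$ gives
$$x_\pm=h'G^{-1}g\pm(\gamma_0-g'G^{-1}g),$$
and the term in parentheses is positive. The derivatives of $x_\pm$ with respect to $\gamma_0,\dots,\gamma_{T-1}$ are fixed polynomials of degree at most two in the entries of $G^{-1}g$ and of its reversal $G^{-1}h$.

These entries are the Yule–Walker coefficients of order $T-1$. The associated monic polynomial has all its zeros in the unit disc (Simon, 2005, Theorem 1.7.1), so they are bounded by $2^{T-1}$ in absolute value. Hence $x_\pm$ are Lipschitz on the convex set of positive definite Toeplitz matrices.

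Suppose $\Gamma$ is singular. Take a null vector, delete its leading zeros, and append zeros to obtain $v\in\mathbb R^{T+1}$ with $v_1\ne0=v_{T+1}$. Then $v'\Gamma(x)v=0$. For $x\in\mathcal X$ this forces $\Gamma(x)v=0$, whose last row determines $x$.

Every limit point of $x_\pm(\Gamma+\epsilon I_T)$ as $\epsilon\downarrow0$ lies in $\mathcal X$, and so equals this single value. The Lipschitz bound therefore extends to singular matrices. □

Below, $C$ depends only on $T$ and $K$. Fix a group $H$ and let $\delta=\|\hat\Gamma-\Gamma\|$. Since $\Gamma\in\mathcal G$ and projection on a convex set is a contraction, $E\delta^2\le C/J$.

Let $R^L_H$, $c_H$, $x_H$ and $R_H^*$ be the versions of $R^L$, $\bar c$, $x^*$ and $R^*$ computed from the true $\Gamma$ and the empirical distribution of $(m_j)_{j\in H}$.

We have $1/(2K)\le w\le K$. The functions $w$, $c$ and the coefficients of $f_x$ are bounded and Lipschitz in $(\Gamma,x)\in\mathcal G\times[-K,K]$, uniformly in $m$. Projection on an interval is the median of the point and the two endpoints. By Lemma A.1,
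$$|\hat c-c_H|+|\hat x_--x_-|+|\hat x_+-x_+|+|\hat x-x_H|\le C\delta. \tag{5}$$

Write $\hat f_j=\hat a_j'y_j$, and condition on the other group and on $(m_j)_{j\in H}$. The average risk in $H$ is $Q(\gamma_T)$, where
$$Q(x)=\frac1{|H|}\sum_{j\in H}\Big\{\gamma_0-2\hat a_j'\binom xg+\hat a_j'(\Gamma+M_j)\hat a_j\Big\}.$$
At $x=x_H$, each $\hat a_j$ is within $C\delta$ of the minimizer of its quadratic. Thus $Q(x_H)\le R_H^*+C\delta^2$.

The first entry of $\hat a_j$ is $\hat w_j(\hat x-\hat c_j)$. With $\hat w$ the average of the $\hat w_j$, it follows that
$$Q(x)-Q(x_H)=2\hat w(\hat x-\hat c)(x_H-x).$$
I claim that this is at most $C\delta^2$ for $x\in\mathcal X$. Only the cases in which the last two factors have the same sign matter.

Suppose both are positive. Then $\hat x=\hat x_-$, so (5) gives $x_H-x\le x_H-x_-\le C\delta$. Also $x_H>x_-$ implies $x_H\le c_H$, so (5) gives $\hat x-\hat c\le C\delta$. The case of two negative factors is symmetric. Hence the risk in $H$ is at most $ER_H^*+C/J$.

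Finally, $D=R^L_H-R^L$ is a quadratic polynomial whose coefficients are averages of bounded, centered i.i.d. variables. So $ED(x^*)=0$, and $Z=\sup_{\mathcal X}|D'|$ satisfies $EZ^2\le C/J$. On $\mathcal X$ we have $R^L(x)\le R^*-\bar w(x-x^*)^2$. Consequently,
$$R_H^*\le R^*+D(x^*)+\sup_{u\ge0}(Zu-\bar wu^2)=R^*+D(x^*)+\frac{Z^2}{4\bar w}.$$
Take expectations and average over the two groups. □

## Appendix B  Proof of Theorem 4.3

Let $\mathcal P_n$ be the complex polynomials $p=\sum_kp_kz^k$ of degree at most $n$, identified with their coefficient vectors. For positive weights $d=(d_0,\dots,d_n)$, put $\|p\|_d^2=\sum_kd_k|p_k|^2$. The proof rests on inequalities of the form
$$\|(1-\lambda z)p\|_d^2\ge\delta\|p\|_d^2\quad\text{for all }p\in\mathcal P_{n-1},\ \lambda\in\mathbb C. \tag{6}$$
Replacing $\lambda$ and the $p_k$ by their moduli preserves the right side and cannot increase the left. It is therefore enough to check (6) for nonnegative $\lambda$ and $p_k$.

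Lemmas B.1–B.3 establish (6). Lemma B.4 turns it into a bound on prediction errors.

**Lemma B.1.** *Let $d:[0,\ell]\to[1,\kappa]$ be measurable and $\alpha\in\mathbb R$. If $\varphi$ is real and Lipschitz with $\varphi(0)=\varphi(\ell)=0$, then*
$$\int_0^\ell d(u)(\varphi'-\alpha\varphi)^2\,du\ge\frac{\beta^2}{\ell^2}\int_0^\ell d(u)\varphi^2\,du.$$

*Proof.* Put $\eta(X)=\max\{1+X^2,\ \kappa+X^2/\kappa\}$. By convexity, $d+X^2/d\le\eta(X)$ for $d\in[1,\kappa]$. Also
$$\int_{\mathbb R}\frac{dX}{\eta(X)}=2\int_0^{\sqrt\kappa}\frac{\kappa\,dX}{\kappa^2+X^2}+2\int_{\sqrt\kappa}^\infty\frac{dX}{1+X^2}=\beta.$$

Fix $0<\omega<\beta/\ell$. I claim that $X'=-\omega\eta(X)-2\alpha X$ has a bounded solution on $[0,\ell]$. If the right side has a zero, take a constant solution. Otherwise it is negative everywhere. Pairing $X$ with $-X$, the time a solution takes to pass from $+\infty$ to $-\infty$ is
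$$\int_{\mathbb R}\frac{dX}{\omega\eta(X)+2\alpha X}\ge\int_{\mathbb R}\frac{dX}{\omega\eta(X)}=\frac\beta\omega>\ell.$$
This proves the claim.

With $\psi=\varphi'-\alpha\varphi$, we then have, almost everywhere,
$$(\omega X\varphi^2)'=2\omega X\varphi\psi-\omega^2\eta(X)\varphi^2\le d(u)\psi^2-\omega^2d(u)\varphi^2.$$
The left side integrates to zero. Let $\omega\uparrow\beta/\ell$. □

**Lemma B.2** (Weighted Fejér inequality). *If $d_0,\dots,d_n\in[1,\kappa]$, then (6) holds with $\delta=\sin^2(\beta/(n+1))$.*

*Proof.* Let $p\ne0$ have nonnegative coefficients. The vectors $p$ and $zp$ are linearly independent, and their angle $\omega$ in the $d$-inner product lies in $(0,\pi/2]$. Since $\|p-\lambda zp\|_d\ge\|p\|_d\sin\omega$, it suffices to prove $\omega\ge\beta/(n+1)$.

Define $\alpha$ by $e^\alpha=\|p\|_d/\|zp\|_d$, and join $zp$ to $e^{-\alpha}p$ by the circular arc
$$\Psi(s)=\frac{\sin((1-s)\omega)\,zp+\sin(s\omega)\,e^{-\alpha}p}{\sin\omega},\qquad0\le s\le1.$$
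The endpoints have equal norms, so $\|\Psi'(s)\|_d=\omega\|\Psi(s)\|_d$.

For $k=0,\dots,n$ and $0\le s\le1$, set $\varphi(k+s)=e^{\alpha s}\Psi_k(s)$, and let $d(u)=d_k$ on $(k,k+1)$. The $k$th piece runs from $p_{k-1}$ to $p_k$, where $p_{-1}=p_n=0$. Hence $\varphi$ is Lipschitz on $[0,n+1]$ and vanishes at both ends. Moreover,
$$\int d(u)(\varphi'-\alpha\varphi)^2du=\int_0^1e^{2\alpha s}\|\Psi'(s)\|_d^2\,ds=\omega^2\int d(u)\varphi^2du.$$
Lemma B.1 gives $\omega\ge\beta/(n+1)$. □

The target $\theta_{T+1}$ contains no noise, so I also need a version with a small first weight.

**Lemma B.3.** *Let $n=T\ge16$ and $L=\lfloor\sqrt T\rfloor$. If $d_0\in[4/L,1]$ and $d_1,\dots,d_T\in[1,\kappa]$, then (6) holds with $\delta=\sin^2(\beta/(T+L))$.*

*Proof.* Suppose nonnegative $p$ and $\lambda$ violate (6). In the unweighted norm,
$$(1-\lambda)^2\|p\|^2\le\|(1-\lambda z)p\|^2\le(L/4)\,\delta\kappa\,\|p\|^2.$$
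Since $\delta\kappa\le16/T^2$, $T\ge L^2$ and $L\ge4$, this gives $|1-\lambda|\le1/L$.

Define longer coefficient and weight vectors by
$$\tilde p=\Big(\frac{p_0}L,\frac{2p_0}L,\dots,p_0,\ p_1,\dots,p_{T-1}\Big),\qquad\tilde d=(\underbrace{1,\dots,1}_L,d_1,\dots,d_T).$$
The first $L$ coefficients of $(1-\lambda z)\tilde p$ are $p_0\{1+(i-1)(1-\lambda)\}/L$ for $i=1,\dots,L$. Their squares sum to at most $4p_0^2/L\le d_0p_0^2$. The remaining coefficients are those of $(1-\lambda z)p$ in degrees $1,\dots,T$. Therefore
$$\|(1-\lambda z)\tilde p\|_{\tilde d}^2\le\|(1-\lambda z)p\|_d^2<\delta\|p\|_d^2\le\delta\|\tilde p\|^2_{\tilde d}.$$
This contradicts Lemma B.2 with $n=T+L-1$. □

**Lemma B.4.** *Suppose (6) holds with $n=T$, and $\mu$ is a positive measure supported on at most $T-1$ points of the unit circle. Put*
$$e_k=\min\Big\{\|p\|_d^2+\int|p|^2d\mu:\ p\in\mathcal P_k,\ p_0=1\Big\}.$$
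*Then $e_T\ge\delta e_{T-1}$.*

*Proof.* I first treat infinite masses. For a subset $U$ of the atoms, let $e_k^U$ be the minimum of $\|p\|_d^2$ over $p\in\mathcal P_k$ with $p_0=1$ and $p=0$ on $U$. Let $q$ attain $e_T^U$.

If $q$ has degree $T$, then it has more zeros, counted with multiplicity, than $U$ has points. Removing a spare zero gives $q=(1-\lambda z)p$, where $p\in\mathcal P_{T-1}$, $p_0=1$ and $p=0$ on $U$. If $q$ has lower degree, the same holds with $\lambda=0$. By (6),
$$e_T^U\ge\delta e_{T-1}^U. \tag{7}$$

Next I reduce finite masses to this case. For a positive definite $A$ and a subspace $\mathcal E\subset\mathbb C^{T+1}$ with basis matrix $W$, put $H[A,\mathcal E]=W(W^*AW)^{-1}W^*$. Equivalently,
$$u^*H[A,\mathcal E]u=\max_{p\in\mathcal E}\{2\operatorname{Re}u^*p-p^*Ap\}. \tag{8}$$
Writing $H_0=H[A,\mathcal E]$, the Sherman–Morrison formula gives, for $\tau\ge0$,
$$H[A+\tau vv^*,\mathcal E]=H_0-\frac{\tau H_0vv^*H_0}{1+\tau v^*H_0v}.$$
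This lies on the segment between its value at $\tau=0$ and its limit as $\tau\to\infty$, which is $H[A,\mathcal E\cap v^\perp]$.

Now let $A$ be the matrix of the form $\|p\|_d^2+\int|p|^2d\mu$ on $\mathcal P_T$, and put $H=A^{-1}$, with indices $0,\dots,T$. Each atom contributes one term $\tau vv^*$ to $A$. Removing the atoms one at a time yields a convex combination
$$H=\sum_U\pi_UH^U,\qquad H^U=H[\operatorname{diag}(d),\{p:p=0\text{ on }U\}].$$
By (8), $H_{00}=1/e_T$ and $H^U_{00}=1/e_T^U$.

Take $u=(1,0,\dots,0,-H_{T0}/H_{TT})'$. The block inverse formula gives
$$u^*Hu=H_{00}-|H_{0T}|^2/H_{TT}=1/e_{T-1}.$$
Restricting the maximum in (8) to $p_T=0$ gives $u^*H^Uu\ge1/e^U_{T-1}$. Together with (7),
$$\frac1{e_{T-1}}\ge\sum_U\frac{\pi_U}{e_{T-1}^U}\ge\delta\sum_U\frac{\pi_U}{e_T^U}=\frac\delta{e_T}.\qquad\square$$

*Proof of the theorem.* Use the decomposition (1) and the extension $x^\circ$, neither of which depends on $m$. Since $R^*\ge R^L(x^\circ)$, it suffices to prove the inequalities for $r_S=R^S(m)$ and $r_L=R^L(m,x^\circ)$ at each $m$, and then take expectations. By rescaling, assume $\min_tm_t=1$.

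For $0<\epsilon\le1$, set $d_0=\sigma+\epsilon$ and $d_k=\sigma+m_{T+1-k}$ for $1\le k\le T$. If $p$ is real and $p_0=1$, the forecast $-\sum_{k\ge1}p_ky_{T+1-k}$ has mean squared error
$$\|p\|_d^2+\int|p|^2d\mu-\epsilon.$$
The form has a real matrix, so complex coefficients do not lower its minimum. Hence $e_T=r_L+\epsilon$ and $e_{T-1}=r_S+\epsilon$.

Dividing the weights by $1+\sigma$ does not affect (6). It puts $d_0$ in $[\epsilon,1]$ and the other weights in $[1,\kappa]$. Lemmas B.2–B.4 now give
$$r_L+\epsilon\ge\delta(r_S+\epsilon)$$
for $(\epsilon,\delta)=(1,\sin^2\frac\beta{T+1})$ and, when $T\ge16$, for $(\epsilon,\delta)=(\frac4L,\sin^2\frac\beta{T+L})$. The first case proves (i).

To remove $\epsilon$, I show that
$$r_L\ge\frac{r_S}{\kappa+r_S}. \tag{9}$$
Let $s_S$ and $s_L$ be the same two risks when every noise variance equals one. Then $r_L\ge s_L$ and $r_S\le\kappa s_S$.

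In that model, append an observation $y_{T+1}$ with independent noise of unit variance. By the Toeplitz symmetry, the residuals of $y_1$ and $y_{T+1}$ on $y_{2:T}$ both have second moment $s_S+1$. Let $\Delta$ be their cross moment.

The sum and the difference of these residuals each contain the noise terms of periods $1$ and $T+1$ with coefficients $\pm1$. Hence $2(s_S+1-|\Delta|)\ge2$, that is, $|\Delta|\le s_S$. By (2),
$$s_L=s_S-\frac{\Delta^2}{s_S+1}\ge\frac{s_S}{1+s_S},$$
and (9) follows.

If $r_S=0$, there is nothing to prove. Otherwise put $\Phi=r_S/r_L$, so that (9) reads $r_S\ge\Phi-\kappa$. If $\Phi>\kappa$, then
$$\delta\le\frac1\Phi+\frac\epsilon{r_S}\le\frac{1+\epsilon}{\Phi-\kappa}.$$
In all cases $\Phi\le\kappa+(1+\epsilon)/\delta$. The two choices of $(\epsilon,\delta)$ prove (ii). □

## Appendix C  Proof of Theorem 4.4

I construct a polynomial that is extremal or nearly extremal in Lemma B.2, show that its zeros lie on the unit circle, and put the spectrum of the effects on those zeros.

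*The polynomial.* If $\kappa=1$, let $d\equiv1$, $\omega=\pi/(T+1)$ and $\varphi(u)=\sin\omega u$ on $[0,T+1]$.

If $\kappa>1$, let $a=N/4$ and $b=(T+1)/2-a\ge a$. Put $d(u)=\kappa$ on $(a,T+1-a)$ and $d(u)=1$ elsewhere. Let $\omega\in(0,\pi/(2b))$ solve
$$\kappa\tan(a\omega)\tan(b\omega)=1.$$
Since $b\ge a$, we have $\tan^2(a\omega)\le1/\kappa$, and so $\omega\le\beta/N$. Let $\varphi$ be symmetric about $(T+1)/2$, with
$$\varphi(u)=\begin{cases}\sin\omega u,&0\le u\le a,\\[2pt] \dfrac{\sin a\omega}{\cos b\omega}\cos\Big(\omega\Big(u-\dfrac{T+1}2\Big)\Big),&a\le u\le T+1-a.\end{cases}$$

In both cases $\varphi$ is positive in the interior and $\varphi''=-\omega^2\varphi$ between integers. Both $\varphi$ and $d(u)\varphi'(u)$ are continuous, the latter by the choice of $\omega$. Any jumps of $\varphi'$ are downward, so $\varphi$ is strictly concave.

Let $d_k$ be the value of $d$ on $(k,k+1)$ for $0\le k\le T$. Put $p_k=\varphi(k+1)$ for $-1\le k\le T$, so that $p_{-1}=p_T=0$. Solving the differential equation on each side of $u=k+1$ gives
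$$d_kp_{k-1}+d_{k+1}p_{k+1}=(d_k+d_{k+1})\,p_k\cos\omega,\qquad0\le k<T.$$
Multiply by $p_k$ and sum. Since $\|zp\|_d=\|p\|_d$ by symmetry, the result is $\langle p,zp\rangle_d=\|p\|_d^2\cos\omega$. Thus
$$\|(1-z\cos\omega)p\|_d^2=\|p\|_d^2\sin^2\omega. \tag{10}$$

*Its zeros.* For $1\le k\le T$, let $\Delta_k=2\varphi(k)-\varphi(k-1)-\varphi(k+1)>0$. Then $\Delta_k=\Delta_{T+1-k}$, $\sum_k\Delta_k=2p_0$, and
$$(1-z)^2p(z)=p_0(1+z^{T+1})-\sum_{k=1}^T\Delta_kz^k.$$
The function $u\mapsto e^{-i(T+1)u/2}(1-e^{iu})^2p(e^{iu})$ is therefore real. At $u_l=2\pi l/(T+1)$, for $l=1,\dots,T$, it equals
$$(-1)^l\sum_{k=1}^T\Delta_k(1-\cos ku_l).$$
The sum is positive, so the function changes sign $T-1$ times in $(0,2\pi)$. Hence $p$ has $T-1$ distinct zeros on the unit circle.

*The model.* Let $\mu$ be the counting measure on these zeros and $\Gamma^\circ$ its moment matrix, which is real and singular. Set $m_{T+1-k}=d_k$ for $1\le k\le T$, and note that $d_0=d_T=1$.

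For $\Gamma=\tau\Gamma^\circ$, Lemma A.1 shows that $\mathcal X=\{x^\circ\}$. In the notation of Lemma B.4 with the measure $\tau\mu$, we thus have $R^S+1=e_{T-1}$ and $R^*+1=e_T$.

The polynomial $p/p_0$ vanishes on the atoms, so $e_{T-1}\le\|p\|_d^2/p_0^2$. As $\tau\to\infty$, the minimizers defining $e_{T-1}$ therefore stay bounded. Each limit point has constant term one and vanishes at the $T-1$ atoms, so it equals $p/p_0$. It follows that
$$R^S+1\to\|p\|_d^2/p_0^2.$$

The polynomial $q=(1-z\cos\omega)p/p_0$ also vanishes on the atoms. By (10),
$$R^*+1\le\|p\|_d^2\sin^2\omega/p_0^2.$$
Since $\omega\le\beta/N\le\pi/2$, the first claim follows.

For $\kappa=1$, we have $p_0=\sin\omega$, $\|p\|^2=(T+1)/2$ and $q_k=\cos k\omega$. The forecast defined by $q$ has risk $\sum_{k=1}^T\cos^2k\omega=(T-1)/2$. □

## Appendix D  Proof of Theorem 4.5

Summing the restrictions over $u$ gives $\sum_v(\tilde S_v)_{T+1,T+1}=\sum_v(\tilde S_v)_{TT}$ on $\mathcal C$. A bound on $B(\tilde S)$ therefore bounds $\tilde S$, and $\mathcal I$ is compact and convex. The function $\rho$ is convex and coercive in $a$ and affine in $\tilde S$. Let $a^*$ attain $R^{**}$.

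(i) If $a_v=(0,b(v_{2:T})')'$, the restrictions make $\rho(a,\cdot,\pi)$ constant on $\mathcal I$. Hence $R^{**}\le R^S$.

To construct $\tilde f$, split the sample as in Section 4.1. From the other group, compute the frequencies $\hat\pi_v$ and the averages $\hat B_v$ of $(yy'-M)1\{m=v\}$. Put
$$\hat{\mathcal I}=\{\tilde S\in\mathcal C:\|B(\tilde S)-\hat B\|\le J^{-1/4}\}.$$
Let $\hat a$ be the least-norm minimizer of $\max_{\hat{\mathcal I}}\rho(a,\cdot,\hat\pi)$ over $\|a\|\le\log J$, or zero if $\hat{\mathcal I}$ is empty. Set $\tilde f_j=\hat a_{m_j}'y_j$. Its risk given the other group is $\rho(\hat a,S,\pi)$.

By Chebyshev's inequality, $\hat\pi$ and $\hat B$ are within $J^{-1/4}$ of their means with probability $1-O(J^{-1/2})$. On this event,
$$S\in\hat{\mathcal I}\subset\mathcal I_J:=\{\tilde S\in\mathcal C:\|B(\tilde S)-B(S)\|\le2J^{-1/4}\}.$$
Once $\log J\ge\|a^*\|$, it follows that
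$$\rho(\hat a,S,\pi)\le\max_{\tilde S\in\mathcal I_J}\rho(a^*,\tilde S,\pi)+O(J^{-1/4}\log^2J).$$
The compact sets $\mathcal I_J$ decrease to $\mathcal I$, so the right side tends to $R^{**}$. The complementary event contributes $O(J^{-1/2}\log^2J)$ to the risk.

(ii) Since $\rho$ is continuous and convex–concave and $\mathcal I$ is compact and convex, the minimum and maximum may be interchanged (Sion, 1958). So $R^{**}=\min_a\rho(a,S^*,\pi)$ for some $S^*\in\mathcal I$.

Let $\theta\mid m=v\sim N(0,S_v^*/\pi_v)$, with normal noise. The conditional mean of $\theta_{j,T+1}$ given all the data has the form $a_{m_j}'y_j$. No forecast therefore has risk below $R^{**}$.

(iii) Let $Z$ be a random sign and $r$ an independent uniform residue modulo $T$. For $A>0$, put
$$(\theta_t,m_t)=\begin{cases}(AZ,\kappa),&t\equiv r \pmod T,\\(Z,1),&\text{otherwise},\end{cases}$$
and take normal noise. This process is strictly stationary.

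On the event $r\equiv1$, which has probability $1/T$, the target is $AZ$ and $y_{2:T}$ consists of $T-1$ unit-variance measurements of $Z$. The least linear risk on this event is $A^2/T$. Hence $R^S\ge A^2/T^2$.

Each $v\in\mathcal M$ is determined by $v_{2:T}$. For $\tilde S\in\mathcal I$, the restrictions therefore fix the trailing block of each $\tilde S_v$ as well as its leading block. Both blocks have rank one and no zero entries. They force $\theta_1$ and $\theta_{T+1}$ to be specified multiples of $\theta_2$, which fixes the corner entry. Thus $\mathcal I=\{S\}$.

Since $\theta_{T+1}=\theta_1$, the forecast $y_1$ shows that $R^{**}\le\kappa$. Letting $A\to\infty$ completes the proof. □
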